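\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myexample}{Example}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}
\newcommand{\alldiff}{\textsc{All-Different}}
\newcommand{\permutation}{\textsc{Permutation}}
\newcommand{\HI}{\mathit{HI}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}

\title{Small Hall Intervals, Counters and the Resolution Complexity\\
of Pigeon Hole Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hall interval decomposition of \alldiff{} can be truncated to
intervals of at most $k$ values. We ask how large $k$ must be for
resolution to refute the pigeon hole problem with $n$ pigeons in
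polynomial size. The answer depends on how the sums in the decomposition
are translated into clauses. With totalizers or sequential counters built
on one tree, the shortest refutation has size $2^{\Theta((n/k)\log k)}$, so
$k$ must be linear in $n$. The lower bound covers all unary counters on a
common tree, including BDDs and merge sorting networks. With trees of binary
adders, which propagate less, $k=n\log\log n/\log n$ is enough. No
translation that treats each sum separately succeeds unless
$k=\Omega(n/\log n)$. When the sums are equalities, as for \permutation{},
adders meet this limit.
\end{abstract}

\section{Introduction}

The \alldiff{} constraint requires its variables to take distinct values.
Bessiere, Katsirelos, Narodytska, Quimper and Walsh \cite{bknqw} decompose it
into one sum for each interval of values, which says that the interval is not
overfull. As there are many intervals, they also try a truncated
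decomposition, $\HI_k$, that keeps only the intervals with at most $k$ values.
They run it on pigeon hole problems in MiniSat+, a solver that translates
each sum into clauses and then applies clause learning. Raising $k$ from 1 to
9 raises the largest problem solved from 11 pigeons to 21.

Propagation alone does not account for this. With $n$ pigeons and $n-1$
values, the only overfull interval at the start is the whole range, and
$\HI_k$ omits it. The solver has to assemble the large violation from
reasoning about small intervals. How large must these intervals be for this
to be possible at polynomial cost?

In this paper, we answer this question for resolution, the proof system
behind clause learning. Let $m=\lceil (n-1)/k\rceil$ be the number of
intervals needed to cover the values. Table~\ref{t:summary} gives our bounds.
Throughout, each sum is translated separately, and all counters add up the
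pigeons along the same binary tree.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
translation of the sums & lower bound & upper bound & polynomial size \\
\hline\hline
any & $2^{\Omega(m)}$ & & only if $k=\Omega(n/\log n)$ \\
any unary counter & $k^{\Omega(m)}$ & & only if $k=\Omega(n)$ \\
totalizer, sequential counter & $k^{\Omega(m)}$ & $k^{O(m)}$ & iff $k=\Omega(n)$ \\
binary adders & $2^{\Omega(m)}$ & $n^{O(1)}\min(k,m)^{O(m)}$ &
  if $k=\Omega(n\log\log n/\log n)$ \\
binary adders, equalities & $2^{\Omega(m)}$ & $n^{O(1)}2^{O(m)}$ &
  iff $k=\Omega(n/\log n)$ \\
\hline
\end{tabular}
\caption{\label{t:summary}Size of the shortest resolution refutation of
$\HI_k$ with $n$ pigeons.}
\end{table}

These bounds have three consequences. First, they determine the interval size
that is needed: up to a constant factor for totalizers, and up to a factor of
$\log\log n$ for the best possible translation. Second, they separate two
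standard translations of cardinality constraints, in the opposite direction
to what propagation suggests. Totalizers maintain domain consistency on a sum
and adders do not. Yet at $k=n\log\log n/\log n$, adders have polynomial
refutations while unary counters need size $n^{\Omega(\log n/\log\log n)}$.
Third, they locate the benefit of small intervals in the variables inside the
counters. If no such variables are introduced, refutations have size
$2^{\Omega(n)}$ for every $k\le n/4$.

\section{Formal Background}

Resolution derives the clause $C\vee D$ from $C\vee x$ and $D\vee\neg x$. A
\emph{refutation} derives the empty clause from the input clauses, and its
\emph{size} is its number of clauses. A run of a clause learning solver on an
unsatisfiable formula yields a refutation of size polynomial in the running
time \cite{bks}. Conversely, with restarts and suitable branching decisions,
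such a solver can follow any refutation with polynomial overhead \cite{pd}.
Our lower bounds therefore hold for every branching heuristic, and our upper
bounds show that a short run exists.

We describe refutations as strategies \cite{pudlak}. A \emph{strategy} is a
list of partial assignments, called \emph{records}, that starts with the empty
one. Each record has a decision tree that queries further variables. At each
leaf, the record together with the answers either falsifies an input clause or
contains a later record. A strategy with $s$ leaves in total gives a
refutation of size $O(s)$. Indeed, working backwards, at most one resolution
step at each tree node gives a clause that is falsified there.

All constants in our asymptotic notation are independent of $n$, $k$ and the
translation.

\section{The $\HI_k$ decomposition}

The pigeon hole problem is an \alldiff{} constraint on $n$ \emph{pigeons}
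$X_1,\ldots,X_n$ with values $1$ to $d=n-1$. Let $2\le k\le d$ and
$m=\lceil d/k\rceil$. An interval of values is \emph{short} if it has at most
$k$ elements. As in \cite{bknqw}, the 0/1 variable $B_{ij}$ stands for
$X_i\le j$, and $A_{iI}$ for $X_i\in I$. For each pigeon $i$, value $j$ and
short interval $I=[l,u]$, $\HI_k$ contains:
\begin{gather}
\neg B_{i0},\qquad B_{id},\qquad B_{i(j-1)}\rightarrow B_{ij} \label{e:order}\\
A_{iI}\iff(\neg B_{i(l-1)}\wedge B_{iu}) \label{e:member}\\
\textstyle\sum_{i=1}^n A_{iI}\le |I| \label{e:sum}
\end{gather}
We call the clauses of (\ref{e:order}) and (\ref{e:member}) the \emph{pigeon
clauses} of $i$. Our lower bounds also allow further variables determined by
the value of one pigeon, which we treat like the $B_{ij}$, and further clauses
on one pigeon that hold for each of its values. This covers the direct
encoding that is added in \cite{bknqw}.

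A \emph{translation} replaces each sum (\ref{e:sum}) by clauses on
$A_{1I},\ldots,A_{nI}$ and on auxiliary variables private to $I$. An
assignment to the $A_{iI}$ must extend to a model of these clauses iff it
satisfies the sum. We fix one extension of each such assignment, so every
auxiliary variable is a function of the set of pigeons in $I$.

Our upper bounds use only $m$ short intervals $I_1,\ldots,I_m$ that partition
the values. We call them \emph{blocks}. All our strategies end in the same
way.

\begin{mylemma}\label{l:leaf}
If a record assigns $A_{iI_1},\ldots,A_{iI_m}$ and their sum is not 1, then it
has a decision tree with $O(d^2)$ leaves, each of which falsifies a pigeon
clause.
\end{mylemma}
\myproof
Query $B_{i0},\ldots,B_{id}$ in order, stopping if (\ref{e:order}) is
falsified. Each surviving branch describes a value. This value lies in exactly
one block, so (\ref{e:member}) is falsified for some block.
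\myqed

For the lower bounds, we adapt the critical assignments of Haken
\cite{haken}. A \emph{frame} fixes all but $r+1$ pigeons to distinct values.
The other $r+1$ pigeons and the other $r$ values are \emph{free}. A
\emph{placement} puts a different free pigeon on each free value, and so
leaves one pigeon \emph{homeless}.

To evaluate clauses under a placement, we give each variable an \emph{owner}.
Pigeon $i$ owns the $B_{ij}$. These take their intended values if $i$ is
placed, and no value if $i$ is homeless. Interval $I$ owns the $A_{iI}$ and
its auxiliary variables. These take the values determined by the $|I|$ pigeons
in $I$. A placement \emph{fails} a clause $C$ if it makes no literal of $C$
true. We write $T(C)$ for the set of pigeons that are homeless in some
placement that fails $C$.

No placement fails a clause of a sum, and a pigeon clause of $i$ is failed
only when $i$ is homeless. So $|T(C)|\le1$ for input clauses. Every placement
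fails the empty clause. A placement that fails a resolvent fails one of its
premises, so $T$ of the resolvent lies in the union of the sets of the
premises. Hence, if there are $q$ free pigeons and all input clauses have
$|T|\le 2q/3$, every refutation contains a clause $C$ with
\begin{equation}\label{e:medium}
q/3<|T(C)|\le 2q/3 .
\end{equation}
To find it, take the first clause with $|T|>2q/3$ and choose the premise with
the larger set.

A frame is \emph{local} if no interval that owns a variable contains two free
values. In a local frame, let $i$ be a free pigeon and $h$ a free value. We
say that $C$ \emph{forbids} $(i,h)$ if putting $i$ on $h$ makes true a literal
of $C$ that is owned by $i$ or by an interval containing $h$. Literals owned
by fixed pigeons, or by intervals without a free value, are the same under all
placements. So, provided some placement fails $C$, the placements that fail
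$C$ are exactly those that use no forbidden pair.

\begin{myexample}
Let $n=9$ and $k=4$. Fix $X_4,\ldots,X_9$ to $2,3,4,6,7,8$. The free values
are 1 and 5, so the frame is local. The clause $C=A_{1[1,4]}\vee B_{24}$
forbids $(1,1)$ and $(2,1)$. A placement fails $C$ iff it puts $X_3$ on
value 1. Thus $T(C)=\{1,2\}$.
\end{myexample}

The next lemma is the argument of Beame and Pitassi \cite{bp}, stated for
frames.

\begin{mylemma}\label{l:bp}
Suppose that a local frame has $r\ge10$ free values, and that $|T(C)|\le r/3$
for every input clause $C$. Then every refutation has size at least
$(11/10)^{\lfloor r/5\rfloor}$.
\end{mylemma}
\myproof
Take a smaller refutation. Call a clause \emph{fat} if some placement fails it
and it forbids at least $r^2/10$ pairs. There are at most $1.1r^2$ pairs, so
some pair is forbidden by at least $1/11$ of the fat clauses. Add this pair to
the frame. No placement now fails those clauses, and no other clause becomes
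fat. After at most $\lfloor r/5\rfloor$ such rounds, no clause is fat and
$q>4r/5$ pigeons are free.

Take $C$ satisfying (\ref{e:medium}). For $i\in T(C)$, take a placement that
fails $C$ and leaves $i$ homeless. Let $j\notin T(C)$ be a free pigeon, placed
on $h$ say. Replacing $j$ by $i$ gives a placement that does not fail $C$, so
$C$ forbids $(i,h)$. Hence $C$ forbids at least
$|T(C)|(q-|T(C)|)\ge 2q^2/9>r^2/10$ pairs, a contradiction.
\myqed

\begin{mytheorem}\label{t:any}
For every translation, refuting $\HI_k$ requires size $2^{\Omega(m)}$.
\end{mytheorem}
\myproof
We may assume $m\ge10$. A frame with the free values
$1,k+1,\ldots,(m-1)k+1$ is local. Apply Lemma~\ref{l:bp}.
\myqed

A solver might instead propagate the sums directly and explain its inferences
by clauses on the $A_{iI}$. This amounts to a translation without auxiliary
variables. The bound then stays exponential in $n$ even for long intervals.

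\begin{mytheorem}\label{t:none}
If $k\le n/4$ and the translation has no auxiliary variables, then refuting
$\HI_k$ requires size $2^{\Omega(n)}$.
\end{mytheorem}
\myproof
For this proof only, let pigeon $i$ own the $A_{iI}$. The frame that fixes
nothing is then local, with $r=d$. A clause that follows from (\ref{e:sum})
and is not a tautology contains $\neg A_{iI}$ for all $i$ in some set $U$ of
$|I|+1$ pigeons. If all of $U$ is placed, one of these literals is true. So
$T\subseteq U$, and $|U|\le k+1\le r/3$ once $n\ge16$. Apply Lemma~\ref{l:bp}.
\myqed

\section{Unary counters}

Fix a binary tree whose leaves are the pigeons. The tree is arbitrary but is
the same for all intervals. For a node $v$, we write $|v|$ for the number of
pigeons below $v$, $c_I(v)$ for the number of these that lie in $I$, and
$v',v''$ for the children of $v$.

The \emph{totalizer} \cite{bb} for $I$ has variables $S_{v,t}$ that stand for
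$c_I(v)\ge t$. Here $S_{v,0}$ is true, $S_{v,t}$ is false for $t>|v|$, and
$S_{i,1}$ is $A_{iI}$ at a leaf $i$. Its clauses include:
\begin{equation}\label{e:tot}
S_{v',s}\wedge S_{v'',t}\rightarrow S_{v,s+t},\qquad\neg S_{\rt,|I|+1}
\end{equation}
When every internal node has a leaf as a child, this is the \emph{sequential
counter} \cite{sinz}. Totalizers let us search the tree for a pigeon that no
block has room for.

\begin{myexample}
Take again $n=9$ and $k=4$, with blocks $[1,4]$ and $[5,8]$. At the root, the
two counts are at most 4 and 4, which is too few for 9 pigeons. Suppose the
children of the root have 4 and 5 pigeons, and the totalizers bound their
counts by $(1,3)$ and $(3,1)$. The second child has room for only 4 of its 5
pigeons. We move there and forget everything except $(3,1)$.
\end{myexample}

\begin{mytheorem}\label{t:tot}
With totalizers, $\HI_k$ has a refutation of size $k^{O(m)}$.
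\end{mytheorem}
\myproof
There is a record for each node $v$ and all $t_1,\ldots,t_m\in[0,k]$ with
$\sum_b t_b<|v|$. It sets $S_{v,t_b+1}$ false in the totalizer of each block
$I_b$. From the empty record, the unit clauses in (\ref{e:tot}) lead to the
record at the root with $t_b=|I_b|$.

At an internal node $v$, we do the following for each block. Query
$S_{v',1},\ldots,S_{v',k+1}$ until one is false, and let $t'_b$ be the number
of true answers. Obtain $t''_b$ from $v''$ in the same way. If
$t'_b+t''_b>t_b$ for some $b$, a clause of (\ref{e:tot}) is falsified.
Otherwise $\sum_b t'_b<|v'|$ or $\sum_b t''_b<|v''|$, and we have a record at
a child. At a leaf, all $t_b$ are 0 and Lemma~\ref{l:leaf} applies.

There are at most $2n(k+1)^m$ records, each with $O((k+2)^{2m}+n^2)$ leaves.
This is $k^{O(m)}$ in total because $k^m\ge km\ge n-1$.
\myqed

We next show that no unary counter on a common tree does better. Call a
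translation \emph{unary} if its extensions can be chosen so that each
auxiliary variable of $I$ is attached to an internal node $v$, and is a
non-decreasing function of $(c_I(v'),c_I(v''))$ or the negation of one.
Totalizers are unary, with or without the converses of (\ref{e:tot}). So are
the BDDs of \cite{es}, whose nodes compare a partial sum with a constant. So
are merge sorting networks \cite{es}, since each wire of a merger is a
monotone function of the two sorted halves.

The proof uses a random frame in which each free pigeon is hidden among a
random number of fixed ones. A unary counter is then unlikely to notice which
free pigeon has arrived. On the other hand, some clause of any refutation has
to notice this at $\Omega(m)$ free values at once.

\begin{mytheorem}\label{t:unary}
For every unary translation on a common tree, refuting $\HI_k$ requires size
$k^{\Omega(m)}$.
\end{mytheorem}
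\myproof
For bounded $k$ this is Theorem~\ref{t:any}. For bounded $m$, it is enough
that every refutation has at least $n$ clauses. This holds because deleting
the pigeon clauses of any one pigeon makes the formula satisfiable. We may
thus assume that $k$ and $m$ exceed suitable constants. Let
$r=\lfloor n/(9k)\rfloor=\Theta(m)$ and $w=\lfloor k/6\rfloor$.

\step{Layout.}
Walking down from the root to the larger child, we reach a node $v^*$ with
$n/3<|v^*|\le 2n/3$. Call the pigeons below $v^*$ \emph{inner} and the others
\emph{outer}. There are at least $3kr$ of each kind. Choose disjoint
\emph{pools} $0,\ldots,r$ of $k$ inner pigeons each. Choose disjoint
\emph{segments} $1,\ldots,r$ of $3k$ consecutive values each. The middle $k$
values of a segment are its \emph{core}. A short interval that meets a core
lies inside its segment.

There is an $\varepsilon>0$ such that, for all large $r$, some 4-regular graph
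$\Gamma$ on $\{1,\ldots,r\}$ gives every vertex set $U$ at least
$\varepsilon\min(|U|,r-|U|)$ neighbours outside $U$ \cite{bollobas}. In
particular, $\Gamma$ is connected. We \emph{link} each pool $p\ge1$ to segment
$p$ and to the segments adjacent to $p$ in $\Gamma$. We link pool 0 to
segment 1. A pool has at most 5 links and a segment at most 6. We write $N(R)$
for the segments linked to a set $R$ of pools.

\step{The random frame.}
Order each pool and each core uniformly at random. The first pigeon $i_p$ of
pool $p$ and the first value $h_b$ of core $b$ are free. Among the other
positions, reserve in advance for each link $w-1$ positions in the order of
its pool and $w-1$ in the order of its core. Different links get disjoint
positions. For each link $\ell$, choose $t_\ell$ uniformly from
$\{0,\ldots,w-1\}$, and fix its first $t_\ell$ reserved pigeons to its first
$t_\ell$ reserved values, in order. All these random choices are independent.

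Let $\sigma_b$ be the set of pairs fixed in core $b$ in this way. Fix outer
pigeons to all remaining values of the segments other than the $h_b$. Fix the
remaining pigeons other than the $i_p$ to the values outside the segments. The
result is a local frame.

From now on, we consider only placements that follow the links. Such a
placement $\alpha$ puts on each $h_b$ the free pigeon of a pool $\alpha(b)$
linked to $b$. We redefine $T(C)$ using only these placements, and regard it
as a set of pools. Every pool can still be homeless. For pool 0, take
$\alpha(b)=b$. For a pool $p\ge1$, start from this placement, take a path from
1 to $p$ in $\Gamma$, put pool 0 on segment 1, and move each pool before $p$
on the path one step along it. So every refutation still has a clause that
satisfies (\ref{e:medium}), with $q=r+1$.

\step{Sensitive segments.}
Fix a clause $C$ and a segment $b$. Let $\sigma$ be any matching of inner
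pigeons to values of core $b$. We say that $\sigma$ \emph{hits} $C$ if it
makes true a literal of $C$ of one of two kinds:
\begin{itemize}
\item[(a)] a literal owned by a pigeon that $\sigma$ places;
\item[(b)] a literal owned by a short interval $I$ that meets core $b$, whose
variable is $A_{iI}$ for an inner $i$, or is attached to $v^*$ or a node below
it. We evaluate it as if the inner pigeons in $I$ were exactly those that
$\sigma$ puts there.
\end{itemize}
As the translation is unary, the truth of each of these literals is
non-decreasing or non-increasing in $\sigma$ under inclusion. So, in an
increasing chain of matchings, those that do not hit $C$ are consecutive. Call
$b$ \emph{sensitive} for $C$ if, for some pool $p$ linked to $b$, exactly one
of $\sigma_b$ and $\sigma_b\cup\{(i_p,h_b)\}$ hits $C$. We claim:
\begin{itemize}
\item[($*$)] If $\alpha$ fails $C$, and $\alpha'$ differs from $\alpha$ only
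on segments that are not sensitive for $C$, then $\alpha'$ fails $C$.
\end{itemize}
Suppose a literal of $C$ is true under $\alpha'$. It is not true under
$\alpha$. Hence there is a segment $b$ with $\alpha'(b)\ne\alpha(b)$ such that
the literal is owned by $i_{\alpha'(b)}$ or by an interval containing $h_b$.
In the first case it is of kind (a). In the second case it is of kind (b),
because the other variables of the interval depend only on its outer pigeons
and on its number of inner pigeons, and these are unchanged. So
$\sigma_b\cup\{(i_{\alpha'(b)},h_b)\}$ hits $C$. Since $b$ is not sensitive,
$\sigma_b\cup\{(i_{\alpha(b)},h_b)\}$ also hits $C$. This matching contains
all the inner pigeons of segment $b$ under $\alpha$, so $\alpha$ makes a
literal of $C$ true. This contradiction proves ($*$).

\step{A given clause rarely has many sensitive segments.}
Fix a link $\ell$ between $p$ and $b$. Let $\sigma'$ be the part of $\sigma_b$
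that comes from the other links. List the $w-1$ reserved pairs of $\ell$ in
order, and insert $(i_p,h_b)$ after the first $t_\ell$ of them. For each value
of $t_\ell$, this only permutes positions in two uniformly random orders. So
the resulting list of $w$ pairs, together with $\sigma'$, is independent of
$t_\ell$. Condition on the list and on $\sigma'$. Adding the pairs to
$\sigma'$ one at a time gives a chain with $w$ steps, and at most two of these
steps change whether $C$ is hit. The step from $\sigma_b$ to
$\sigma_b\cup\{(i_p,h_b)\}$ is step $t_\ell+1$, which is uniformly random.
Summing over the links of $b$, we see that $b$ is sensitive with probability
at most $12/w$.

This event depends only on the order of core $b$, the numbers $t_\ell$ of its
links, and the orders of the pools linked to it. A segment shares a pool with
at most 24 others. So any $s$ segments include at least $s/25$ of which no two
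share a pool, and their events are mutually independent. Therefore $C$ has at
least $\varepsilon r/4$ sensitive segments with probability at most
\begin{equation}\label{e:prob}
2^r(12/w)^{\varepsilon r/100}=k^{-\Omega(m)} .
\end{equation}

\step{In every frame, some clause has many sensitive segments.}
Fix the frame, and take a clause $C$ of the refutation that satisfies
(\ref{e:medium}). Let $T=T(C)$, and let $Z$ be the set of segments sensitive
for $C$. We show that $|N(T)\setminus Z|\le|T|-1$.

For $p\in T$, take a placement $\alpha_p$ that fails $C$ and leaves $p$
homeless. Let $R_p$ be the least set of pools that contains $p$, and contains
$\alpha_p(b)$ for every $b\in N(R_p)\setminus Z$. Each $p'\in R_p$ is reached
by a simple path $p=p_0,b_1,p_1,\ldots,b_s,p_s=p'$, where $b_j\notin Z$ is
linked to $p_{j-1}$ and $p_j=\alpha_p(b_j)$. Moving each $p_{j-1}$ to $b_j$
leaves $p'$ homeless, and the new placement fails $C$ by ($*$). Thus
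$R_p\subseteq T$, and $T$ is the union of the sets $R_p$.

Form this union one set at a time, and let $R$ be the union so far. For each
new segment $b\in N(R_p)\setminus(N(R)\cup Z)$, the pool $\alpha_p(b)$ is in
$R_p$. It is not in $R$, because it is linked to $b$. As $\alpha_p$ is
injective, adding $R_p$ adds at least as many pools as segments outside $Z$.
The first set adds strictly more, because $\alpha_p(b)\ne p$ for all $b$.
Hence $|N(T)\setminus Z|\le|T|-1$.

By (\ref{e:medium}), the set $U=T\setminus\{0\}$ has
$\min(|U|,r-|U|)\ge r/4$. So
$|N(T)|\ge|U|+\varepsilon r/4\ge|T|-1+\varepsilon r/4$, and we conclude that
$|Z|\ge\varepsilon r/4$.

The event bounded in (\ref{e:prob}) thus occurs for some clause of the
refutation in every frame. By the union bound, the refutation has
$k^{\Omega(m)}$ clauses.
\myqed

\section{Binary adders}

The \emph{adder translation} \cite{warners} writes $c_I(v)$ in binary, with
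bits $s_{v,0},s_{v,1},\ldots$ At a leaf $i$, the bit $s_{i,0}$ is $A_{iI}$.
Each internal node has a ripple-carry adder with carries $\gamma_{v,j}$, where
$\gamma_{v,0}=0$. Bits and carries in positions $j$ with $2^j>|v|$ are the
constant 0. For each $j\ge0$, there are clauses that exclude the violations
of:
\begin{equation}\label{e:add}
s_{v',j}+s_{v'',j}+\gamma_{v,j}=s_{v,j}+2\gamma_{v,j+1}
\end{equation}
For each position $j$ in which $|I|$ has a 0, a \emph{root clause} forbids the
count at the root to have a 1 in position $j$ and in all higher positions in
which $|I|$ has a 1. So if the root bits in positions $\ge p$ are assigned and
falsify no root clause, they form a number that is at most
$\lfloor|I|/2^p\rfloor$.

The strategy of Theorem~\ref{t:tot} remembers about $\log k$ bits for each
block. With adders, we can try to remember only a few bits of each count.

\begin{myexample}
Take $n=9$ and $k=4$ once more. If the counts at the root are 4 and 4, an odd
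number of pigeons is unaccounted for. The same then holds at one of the
children, so we can descend while keeping one bit per block. However, the sums
are inequalities, and the counts may be 4 and 3. Two pigeons are then
unaccounted for, and the lowest bits show nothing wrong. In larger problems,
the shortfall may be divisible by a large power of 2.
\end{myexample}

We therefore keep a window of $O(\log m)$ consecutive bits of each count, and
forget the bits both above and below it. The forgotten lower bits cause an
error of up to $m$ each time we move to a child. We make up for this by sliding
the window down, which doubles the discrepancy that we see.

\begin{mytheorem}\label{t:add}
With the adder translation on a common tree, $\HI_k$ has a refutation of size
$n^{O(1)}\min(k,m)^{O(m)}$.
\end{mytheorem}
\myproof
We first prove the bound $n^{O(1)}m^{O(m)}$. Let $Q=2^L$ be the least power of
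2 that is at least $12m$. Let $\|x\|$ be the distance from a real number $x$
to the nearest multiple of $Q$. All congruences are modulo $Q$, and a
superscript $b$ marks the variables of block $I_b$. For a node $v$ and a
position $p\ge0$, put
\[
W_b(v,p)=\sum_{j=0}^{L-1}2^j s^b_{v,p+j},\qquad
e(v,p)=\frac{|v|}{2^p}-\sum_{b=1}^m W_b(v,p).
\]
A \emph{witness} at $(v,p)$ is an assignment to these $mL$ bits such that
$\|e(v,p)\|>m$ if $p>0$, and $\|e(v,p)\|>0$ if $p=0$. Every witness is a
record.

\step{Finding a witness.}
A \emph{root record} at $p>0$ assigns the root bits in positions $\ge p$ of
all blocks, falsifies no root clause, and satisfies $E_p\le m$. Here
$E_p=n/2^p-\sum_b H_b$, where $H_b$ is the number formed by the assigned bits
of block $b$. The empty record is a root record for the least $p$ with
$2^p>n$.

Whenever no root clause is falsified, the integers
$\lfloor|I_b|/2^p\rfloor-H_b$ are non-negative. Their sum is less than $E_p$,
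since $\sum_b|I_b|<n$. It follows that $E_p>0$, and that there are at most
$\binom{2m}{m}$ root records at each $p$.

From a root record at $p$, query the $m$ root bits in position $p-1$. Unless a
root clause is falsified, we have $0<E_{p-1}\le 2E_p\le 2m$. Since
$e(\rt,p-1)\equiv E_{p-1}$, this gives $\|e(\rt,p-1)\|=E_{p-1}$. If
$E_{p-1}>m$ or $p-1=0$, we have a witness. Otherwise we have a root record at
$p-1$.

\step{Sliding the window.}
Take a witness at $(v,p)$ with $p>0$ and $\|e(v,p)\|\le 3m$. Query the $m$
bits $s^b_{v,p-1}$. We have $W_b(v,p-1)\equiv 2W_b(v,p)+s^b_{v,p-1}$, so
\[
e(v,p-1)\equiv 2e(v,p)-x\quad\mbox{for some } x\in[0,m].
\]
As $2\|e(v,p)\|\le Q/2$, we have $\|2e(v,p)\|=2\|e(v,p)\|>2m$. Hence
$\|e(v,p-1)\|>m$, and we have a witness at $(v,p-1)$.

\step{Moving to a child.}
Take a witness at $(v,p)$ where $v$ is internal, and either $p=0$ or
$\|e(v,p)\|>3m$. For each block, query the bits of $v'$ and $v''$ in positions
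$p$ to $p+L-1$, and the carries of $v$ in positions $p$ to $p+L$. Suppose no
clause is falsified. Adding up the equations (\ref{e:add}) in positions $p$ to
$p+L-1$, with weights $1,2,\ldots,2^{L-1}$, gives
\[
W_b(v',p)+W_b(v'',p)+\gamma^b_{v,p}=W_b(v,p)+Q\,\gamma^b_{v,p+L}.
\]
Therefore $e(v,p)\equiv e(v',p)+e(v'',p)-x$, where
$x=\sum_b\gamma^b_{v,p}\in[0,m]$. If $p>0$, then
$\|e(v',p)\|+\|e(v'',p)\|>2m$. If $p=0$, then $x=0$ and
$\|e(v',0)\|+\|e(v'',0)\|>0$. In both cases we have a witness at $(v',p)$ or
at $(v'',p)$.

\step{Reaching a leaf.}
At a leaf $i$ with $p>0$, we have $e(i,p)=2^{-p}$, so there is no witness. A
witness at $(i,0)$ has $\sum_b A_{iI_b}\ne1$, and Lemma~\ref{l:leaf} applies.

\smallskip
Every move lowers $p$ or descends in the tree, so the records can be listed in
the required order. There are $O(n\log n)\,Q^m$ of them, each with at most
$Q^{O(m)}+O(n^2)$ leaves. Since $Q<24m$, the size is $n^{O(1)}m^{O(m)}$.

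For the bound $n^{O(1)}k^{O(m)}$, let a record assign all bits of the $m$
counts at a node $v$, with each count at most $k$ and their sum less than
$|v|$. Querying the root bits, one block after another, leads to such a
record. At an internal node, query the carries and the bits of the children,
again one block after another. Each block has $n^{O(1)}$ outcomes, of which at
most $k+1$ falsify no clause. Every surviving branch contains a record at a
child, and Lemma~\ref{l:leaf} applies at the leaves.
\myqed

We can now answer the question in the introduction.

\begin{mycorollary}\label{c:threshold}
Let $k$ be a function of $n$, and let all counters use a common tree.
\begin{enumerate}
\item With totalizers, $\HI_k$ has polynomial size refutations if
$k=\Omega(n)$. Otherwise no unary translation has them.
\item With adders, $\HI_k$ has polynomial size refutations if
$k=\Omega(n\log\log n/\log n)$. For $k=\Theta(n\log\log n/\log n)$, every
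unary translation needs size $n^{\Omega(\log n/\log\log n)}$.
\item No translation has polynomial size refutations unless
$k=\Omega(n/\log n)$.
\end{enumerate}
\end{mycorollary}
\myproof
We have $m=\Theta(n/k)$. Now $k^m$ is polynomial in $n$ iff $m=O(1)$, $m^m$ is
polynomial iff $m=O(\log n/\log\log n)$, and $2^m$ is polynomial iff
$m=O(\log n)$. Apply Theorems \ref{t:any}, \ref{t:tot}, \ref{t:unary} and
\ref{t:add}.
\myqed

\section{Other decompositions}

For the \permutation{} constraint, \cite{bknqw} strengthens (\ref{e:sum}) to
an equality. On the pigeon hole problem, this adds the requirement that every
value is used. The adder translation then fixes the root bits by unit clauses.
For this version our bounds match, and adders are optimal among all
translations up to a polynomial.

\begin{mytheorem}\label{t:perm}
Replace the sums of $\HI_k$ by equalities. Every translation then needs
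refutations of size $2^{\Omega(m)}$, and adders on a common tree have
refutations of size $n^{O(1)}2^{O(m)}$. Every unary translation on a common
tree still needs size $k^{\Omega(m)}$.
\end{mytheorem}
\myproof
A placement puts exactly $|I|$ pigeons in each interval $I$, so the proofs of
Theorems \ref{t:any} and \ref{t:unary} are unchanged. For the upper bound, let
a record assign the $m$ bits $s^b_{v,0}$ at a node $v$ so that
$|v|-\sum_b s^b_{v,0}$ is odd. The unit clauses lead to such a record at the
root, because $n-d=1$. At an internal node, query $s^b_{v',0}$, $s^b_{v'',0}$
and $\gamma^b_{v,1}$ for all $b$. Each of the at most $8^m$ outcomes falsifies
(\ref{e:add}) or contains a record at a child. Lemma~\ref{l:leaf} applies at
the leaves.
\myqed

At $k=\Theta(n/\log n)$, this separates polynomial size from size
$n^{\Omega(\log n)}$.

The separation does not depend on truncating the decomposition. The full
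decomposition of \cite{bknqw} posts (\ref{e:sum}) for all intervals with at
most $n$ values. If the domains have long gaps, it is in the same position as
$\HI_k$. Let $n=mk+1$ pigeons share a domain $V$ that consists of $m$ runs of
$k\ge2$ values, separated by gaps of $n$ values. Each value $j\notin V$ is
removed by the pigeon clauses $B_{ij}\rightarrow B_{i(j-1)}$.

\begin{mycorollary}
The bounds of Theorems \ref{t:any}, \ref{t:tot}, \ref{t:unary} and \ref{t:add}
hold for the full decomposition of this instance.
\end{mycorollary}
\myproof
For the upper bounds, use the runs as blocks. For the lower bounds, build
frames and segments from the values of $V$ alone. Each posted interval
contains at most $k$ of these values, they are consecutive in $V$, and every
placement satisfies its sum. The proofs use nothing else about short
intervals.
\myqed

\section{Other Related Work}

Haken proved that the pigeon hole principle is exponentially hard for
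resolution \cite{haken}, and Beame and Pitassi simplified the proof \cite{bp}.
Theorems \ref{t:any} and \ref{t:none} are direct adaptations of their
argument. The principle has short proofs with unrestricted extension variables
\cite{cook}, in Frege systems, which can count with adders \cite{buss}, and in
cutting planes \cite{cct}. In particular, our lower bounds do not apply to
pseudo-Boolean solvers that add up inequalities. Lower bounds that allow all
extension variables local to one constraint were studied by Alekhnovich
{\it et al.} \cite{abrw}.

The proof of Theorem~\ref{t:unary} follows a known plan: a random restriction
removes the wide clauses, and an expander shows that a wide clause is needed
\cite{bw}. Atserias, Lauria and Nordstr\"om used such a plan to gain a
logarithmic factor in the exponent for relativized pigeon hole formulas
\cite{aln}. Here that factor comes from the monotonicity of the counters.

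Our upper bounds also have antecedents. The strategy of Theorem~\ref{t:tot}
is a binary search for an element that none of $m$ small sets covers, which is
the multiparty game of Kozachinskiy and Podolskii for threshold functions
\cite{kp}. Riis observed that modular counting refutes the pigeon hole
principle when every hole must be used \cite{riis}, and this is the idea in
Theorem~\ref{t:perm}. Truncating summands at a suitable scale and reducing
them modulo a small number is used in simulations of threshold gates
\cite{ghr}. Theorem~\ref{t:add} shows that such a truncation can be maintained
down a tree of any depth, without returning to the bits that were dropped
above the window.

Drescher and Walsh use the truncated decomposition in answer set solving
\cite{dw}. Chu and Stuckey \cite{cs} and Ab\'{\i}o {\it et al.} \cite{abio}
show that variables for partial sums can greatly help nogood learning.
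Translations of cardinality constraints are usually compared by their size and
their propagation \cite{bb,sinz,es,kps}, and circuit complexity limits what
propagation on any decomposition of \alldiff{} can achieve \cite{bknw}.
Dantchev {\it et al.} compare the proof complexity of unary and binary
encodings \cite{dggm}, where the object encoded is a witness such as the hole
of a pigeon. We know of no earlier bounds on refutations of $\HI_k$ as a
function of $k$, nor of an earlier superpolynomial advantage of adders over
unary counters in resolution.

\section{Conclusions}

We have determined how far small Hall intervals can take resolution on pigeon
hole problems. With totalizers or sequential counters on a common tree, the
shortest refutation of $\HI_k$ has size $2^{\Theta((n/k)\log k)}$, and no
other unary counter on a common tree improves on this. Intervals of linear
size are then needed for a polynomial refutation. With binary adders,
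intervals of size $n\log\log n/\log n$ are enough, and no separate translation
of the sums can go below the order of $n/\log n$. A translation that
propagates less can thus give a learning solver a better language for its
nogoods.

Two questions remain. First, for inequalities, our bounds on the best
translation differ by a factor of $\log\min(k,m)$ in the exponent. Is a window
of $\log m$ bits necessary, or can inequalities be refuted as cheaply as
equalities? Second, we have shown that short refutations exist, but we have
run no experiments. Can a practical branching heuristic find them?

\end{document}
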